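\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NT}[1]{\llbracket #1\rrbracket}
\newcommand{\D}{\mathcal D}
\newcommand{\Ccf}[1]{\mathcal C_{#1}^{\mathrm{cf}}}
\newcommand{\Rec}{\mathsf{Rec}_s}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ttyp}{\tau_s^{\mathrm{typ}}}
\newcommand{\tcon}{\tau_s^{\mathrm{con}}}
\title{A Dichotomy for Characteristic Data\\ under Fixed Finite-Semigroup Typing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
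We determine the morphisms $s:\Sigma^+\to\mathsf S$ onto finite semigroups
for which the context-free $\sim_s$-substitutable languages have
characteristic samples of size polynomial in grammar size and thickness.
Call $s$ \emph{sparse} if only polynomially many words of each length are
mapped outside the minimal ideal of $\mathsf S$. For sparse typings the
usual substring-based reconstruction operator has such samples, and one
polynomial in $|\mathsf S|$, grammar size and thickness serves for all of
them. Every other typing has targets with grammars of size and thickness
$O(n)$ that force exponential samples on every set-driven operator, even
if negative examples are allowed. This replaces Kuriyama's sufficient
condition $\mathsf S\in\mathbf{LI}\vee\mathbf{Grp}$ by a necessary and
sufficient one, decidable in polynomial time. The answer depends on the
morphism: the two-element semilattice occurs on both sides. The semigroups
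all of whose typings admit polynomial data are exactly the local groups.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The context-free languages cannot be identified in the limit from positive
data~\cite{gold1967}, but subclasses defined by substitutability
can~\cite{clark-eyraud2007,yoshinaka2008}. Kuriyama~\cite{kuriyama}
parametrizes such subclasses by a \emph{typing}, a morphism
$s:\Sigma^+\to\mathsf S$ onto a finite semigroup. A language is
\emph{$\sim_s$-substitutable} if two nonempty words of the same type have
all their contexts in common as soon as they have one. The context-free
languages with this property form the class $\Ccf{s}$. For each $s$, a
polynomial-time operator $\Rec$ recovers any target in $\Ccf{s}$ from any
positive sample that includes a suitable finite characteristic sample.

How large must that sample be? A small grammar may generate only
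exponentially long words, so the customary requirement is
\emph{polynomial thick data}: the total length of the sample should be
polynomial in the size of the target grammar and in its thickness, the
largest length of a shortest yield of a
nonterminal~\cite{wakatsuki-tomita1993,yoshinaka2008}.

The main theorem of~\cite{kuriyama}, Theorem~3.4(iv) there, gives
polynomial thick data when $\mathsf S$ belongs to
$\mathbf{LI}\vee\mathbf{Grp}$, that is, when types are determined by a
bounded prefix, a bounded suffix and a value in a finite group.
Proposition~6.4 of that paper gives an exponential lower bound for one
typing of a five-letter alphabet onto the two-element semilattice $U_1$.
Whether the algebraic hypothesis is necessary is left undecided. We
classify all typings.

One might expect the presence of $U_1$ in $\mathsf S$ to be the
obstruction. A small example shows that this is not so. Let the type of
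a word record whether it contains $b$, so that $\mathsf S=U_1$. Our
theorem gives exponential data over $\{a,b,c\}$ but polynomial data over
$\{a,b\}$. What matters is the number of words without $b$.

\paragraph{Relation to earlier work.}
Polynomial thick data for fixed prefix--suffix windows is due to
Yoshinaka~\cite{yoshinaka2008}. For arbitrary typings, identification and
samples of polynomial \emph{cardinality} follow from his general
framework~\cite{yoshinaka2015}, as explained in~\cite{kuriyama}. From
\cite{kuriyama} we take the operator $\Rec$, the pattern of its
completeness proof, and the bracketed doubling languages used for the
lower bound. Our Lemma~\ref{lem:separated} adapts the pigeonhole argument
for groups in \cite[Lemma~7.1]{kuriyama} to minimal ideals.

Related papers of Kuriyama obtain polynomial data for single-spine multiple
context-free grammars~\cite{kuriyama-mcfg} and for a subclass with rigid
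prime factorizations~\cite{kuriyama-primes}, and compute exact sample costs
for particular finite languages~\cite{kuriyama-tradeoffs}. Those bounds
restrict the targets, whereas ours concerns the whole class $\Ccf{s}$. The
congruence $\simeq$ used below is the relative syntactic congruence
of~\cite{kuriyama-primes}, where shortest words of its classes also appear.

We use three classical ideas: the cycle structure of automata for
regular languages of polynomial growth~\cite{szilard1992,krieger2007};
the interchange of subtrees between many derivations, due to Ogden, Ross
and Winklmann~\cite{ogden1985} (see~\cite{filmus2011} for related
counting bounds on grammar size); and comma-free codes~\cite{golomb1958}.
The forms we need are proved here.

\subsection{Contributions and main results}

A typing is \emph{sparse} if the words whose types lie outside the minimal
ideal of $\mathsf S$ form a language of polynomial growth.
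Theorem~\ref{thm:main} states that polynomial thick data are attainable
exactly for sparse typings. In more detail, we prove the following.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
\item \emph{A uniform upper bound.}
For sparse $s$, the unchanged operator $\Rec$ has characteristic samples
of size polynomial jointly in $|\mathsf S|$, grammar size and thickness
(Section~\ref{sec:upper}). The shortest yield of a prescribed type can be
exponentially long in this setting. We show that it is nevertheless
congruent to a short word.

\item \emph{A lower bound for every remaining typing.}
If $s$ is not sparse, then $\Ccf{s}$ contains two finite languages, with
grammars of size and thickness $O(n)$, that differ in a single word of
length at least $2^n$ (Section~\ref{sec:lower}). The alphabet is not
enlarged. The worst-case data requirement is therefore either polynomial
or $2^{\Theta(n)}$ (Corollary~\ref{cor:gap}).

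\item \emph{The role of local groups.}
The bounds of~\cite{kuriyama} pass through a parameter called typed
thickness. It is polynomially bounded exactly when $\mathsf S$ is a local
group (Proposition~\ref{prop:typed}). Local groups properly include
$\mathbf{LI}\vee\mathbf{Grp}$, and they are exactly the semigroups all of
whose typings admit polynomial thick data (Corollary~\ref{cor:semigroups}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Alphabets are finite and nonempty, and $\lambda$ is the empty word. For
$L\subseteq\Sigma^*$ put $\D_L(x):=\{(u,v):uxv\in L\}$, and write
$x\equiv_Ly$ if $\D_L(x)=\D_L(y)$. This relation is a congruence on
$\Sigma^*$. A word \emph{has period} $p\ge1$ if any two of its letters at
distance $p$ are equal.

For a context-free grammar (CFG) $G=(V,\Sigma,P,S_0)$, let $L_G(A)$ be the
set of terminal words derived from $A\in V$. The grammar is \emph{reduced}
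if every nonterminal occurs in a derivation of a terminal word from $S_0$.
The \emph{size} and \emph{thickness} of a reduced grammar are
\[
 |G|:=\sum_{(A\to\alpha)\in P}(1+|\alpha|),\qquad
 \tau_G:=\max_{A\in V}\ \min_{w\in L_G(A)}|w|.
\]
As in~\cite{kuriyama}, a \emph{BUNF grammar} has only rules of the forms
$A\to BC$, $A\to B$, $A\to a$ and $A\to\lambda$. Isolating terminals and
splitting long right-hand sides turns a reduced CFG $G_*$ into a reduced
BUNF grammar $G$ without changing the language of any old nonterminal. Each
new nonterminal stands for a factor of an old right-hand side, so
\begin{equation}\label{eq:normal}
 |G|=O(|G_*|),\qquad \tau_G\le|G_*|(\tau_{G_*}+1).
\end{equation}

\subsection{Finite semigroups and typings}

For a finite semigroup $\mathsf T$, let $\mathsf T^\sharp$ be $\mathsf T$
with a new identity $\mathbf 1$ adjoined, and let $\mathsf I(\mathsf T)$
be its unique minimal two-sided ideal. Every $\gamma\in\mathsf T$ has an
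idempotent power $\gamma^k$ with $1\le k\le|\mathsf T|$. For idempotents
$e,f$, write $f<e$ if $ef=fe=f\ne e$. We call $\mathsf T$ a \emph{local
group} if $e\mathsf Te$ is a group for every idempotent $e$. The following
facts are standard (see~\cite{pin1986} for background).

\begin{lemma}[the minimal ideal]\label{lem:ideal}
Let $\mathsf T$ be a finite semigroup.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $\mu\in\mathsf I(\mathsf T)$, $\nu,\gamma\in\mathsf T^\sharp$ and
$\nu\mu\gamma=\nu\mu$, then $\mu\gamma=\mu$.
\item An idempotent $e$ lies in $\mathsf I(\mathsf T)$ iff there is no
idempotent $f<e$, iff $e\mathsf Te$ is a group.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By minimality, $\mu=\alpha\nu\mu\beta$ for some
$\alpha,\beta\in\mathsf T^\sharp$. Hence $\mu=(\alpha\nu)^k\mu\beta^k$ for
all $k\ge1$. Taking $(\alpha\nu)^k$ idempotent gives
$\mu=(\alpha\nu)^k\mu$, so $\mu=\delta\nu\mu$ for some $\delta$. Multiply
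the hypothesis on the left by $\delta$.

(ii) If $e\notin\mathsf I(\mathsf T)$ and $\iota\in\mathsf I(\mathsf T)$,
the idempotent power $f$ of $e\iota e$ satisfies $f<e$. If
$e\in\mathsf I(\mathsf T)$ and $f$ is an idempotent with $ef=fe=f$, then
$fef=fe$, so (i) gives $f=ef=e$. Finally, the idempotents of the finite
monoid $e\mathsf Te$ are $e$ and those $f<e$, and a finite monoid is a group
iff it has only one idempotent.
\end{proof}

A \emph{typing} is a surjective morphism $s:\Sigma^+\to\mathsf S$ onto a
finite semigroup. It extends to
$\widehat s:\Sigma^*\to\mathsf S^\sharp$ by
$\widehat s(\lambda)=\mathbf 1$, and $\widehat s(w)$ is the \emph{type} of
$w$. Throughout,
\[
 \mathsf I:=\mathsf I(\mathsf S),\qquad \sigma:=|\mathsf S|+1\ge2 .
\]

\begin{definition}[typed substitutability~\cite{kuriyama}]
A language $L$ is \emph{$\sim_s$-substitutable} if $x\equiv_Ly$ whenever
$x,y\in\Sigma^+$, $s(x)=s(y)$ and $\D_L(x)\cap\D_L(y)\ne\emptyset$. The
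class of context-free $\sim_s$-substitutable languages is $\Ccf{s}$.
\end{definition}

When $L$ is understood, $x\simeq y$ means that $x\equiv_Ly$ and
$\widehat s(x)=\widehat s(y)$. This is again a congruence on $\Sigma^*$.

\subsection{Reconstruction from positive data}

A \emph{set-driven operator} $\mathsf{Op}$ maps finite sets of words to
grammars. A finite set $\mathcal F\subseteq L$ is a \emph{characteristic
sample} of $L$ for $\mathsf{Op}$ if $L(\mathsf{Op}(K))=L$ for all finite
$K$ with $\mathcal F\subseteq K\subseteq L$ (cf.~\cite{higuera1997}). Its
size is $\|\mathcal F\|:=\sum_{w\in\mathcal F}(|w|+1)$. The operator has
\emph{polynomial thick data} on $\Ccf{s}$ if, for every reduced CFG $G_*$
with $L(G_*)\in\Ccf{s}$, that language has a characteristic sample whose
size is bounded by a fixed polynomial in $|G_*|$ and $\tau_{G_*}$.

The grammar $\Rec(K)$ has a start symbol $\widehat S$ and a nonterminal
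$\NT{x}$ for each nonempty factor $x$ of a word in $K$. Its rules are all
those of the following forms over these nonterminals:
\[
\begin{array}{rll}
\textup{(B)}&\NT{xy}\to\NT{x}\NT{y},&\\
\textup{(U)}&\NT{x}\to\NT{y},&s(x)=s(y)\text{ and }\D_K(x)\cap\D_K(y)\ne\emptyset,\\
\textup{(L)}&\NT{a}\to a,&a\in\Sigma,\\
\textup{(S)}&\widehat S\to\NT{w},&w\in K\cap\Sigma^+,
\end{array}
\]
together with $\widehat S\to\lambda$ if $\lambda\in K$. It can be built in
time polynomial in $\|K\|$ \cite[Theorem~5.5]{kuriyama}.

\begin{lemma}[soundness {\cite[Theorem~4.2]{kuriyama}}]\label{lem:sound}
If $L$ is $\sim_s$-substitutable and $K\subseteq L$ is finite, then
$L(\Rec(K))\subseteq L$.
\end{lemma}
\begin{proof}
Each rule (U) joins words $x\simeq y$. Since $\simeq$ is a congruence,
induction on derivations shows that $\NT{x}\Rightarrow^*w$ implies
$w\simeq x$. The start rules lead only to words congruent to members of $K$.
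\end{proof}

\section{Sparse Typings}\label{sec:sparse}

\begin{definition}[sparse typing]
A nonempty word is \emph{transient} if its type is not in $\mathsf I$. Let
$\Tr(s)$ be the set of transient words. The typing $s$ is \emph{sparse} if
$|\Tr(s)\cap\Sigma^n|$ is bounded by a polynomial in $n$.
\end{definition}

Let $\mathcal G_s$ be the graph on $\mathsf S^\sharp\setminus\mathsf I$ with
an edge labeled $a$ from $\mu$ to $\mu s(a)$ whenever both are vertices. As
$\mathsf I$ is an ideal, the transient words are exactly the labels of the
nonempty paths from $\mathbf 1$. An edge is \emph{internal} if it lies on a
closed path.

\begin{proposition}[recognizing sparse typings]\label{prop:sparse}
The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $s$ is sparse;
\item no idempotent outside $\mathsf I$ is the type of two distinct words of
equal length;
\item no vertex of $\mathcal G_s$ has two outgoing internal edges.
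\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that distinct words $x,y$ of equal length have the same idempotent
type outside $\mathsf I$. Then $\{x,y\}^k$ consists of $2^k$ transient words
of length $k|x|$. Thus (i) implies (ii).

Suppose (iii) fails at $\mu$. There are closed paths at $\mu$ whose labels
$x,y$ begin with different letters, and by taking powers we may assume
$|x|=|y|$. Every $\gamma$ in $\mathsf T:=s(\{x,y\}^+)$ satisfies
$\mu\gamma=\mu$, so $\mathsf T\cap\mathsf I=\emptyset$. Choose an idempotent
$e=s(u)$ in $\mathsf I(\mathsf T)$. By Lemma~\ref{lem:ideal}(ii),
$e\mathsf Te$ is a group, say of order $k$. The distinct words $(uxu)^k$ and
$(uyu)^k$ have equal length and type $e$. Thus (ii) implies (iii).

A path uses fewer than $\sigma$ noninternal edges, since each of them leaves
a strongly connected component permanently. Under (iii), a path of length
$n$ from $\mathbf 1$ is determined by the positions and labels of these
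edges. There are at most $(n|\Sigma|+1)^\sigma$ such paths, which gives (i).
\end{proof}

From now on a word is called \emph{periodic} if it has a period
$p\le\sigma$. Factors of periodic words are periodic.

\begin{lemma}[entering the minimal ideal]\label{lem:enter}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $s$ is sparse and $f<e$ are idempotents, then $f\in\mathsf I$.
\item If $s$ is sparse, every word with $\sigma$ nonoverlapping nonperiodic
factors has its type in $\mathsf I$.
\item If $\mathsf S$ is a local group, every word of length at least
$\sigma$ has its type in $\mathsf I$. In particular, $s$ is sparse.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By taking powers, choose words $x,t$ of equal length and of types $e,f$.
Then $xt$ and $tt$ are distinct words of equal length and type $f$.
Apply Proposition~\ref{prop:sparse}(ii).

(ii) If the word were transient, one of the $\sigma$ factors would be read
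along internal edges only. By Proposition~\ref{prop:sparse}(iii), that part
of the path follows one simple cycle, so its label is periodic.

(iii) A transient word of length at least $\sigma$ has two nonempty prefixes
of the same type $\mu\notin\mathsf I$. Then $\mu e=\mu$ for some idempotent
$e\in\mathsf S$, so $e\notin\mathsf I$. This contradicts
Lemma~\ref{lem:ideal}(ii).
\end{proof}

\subsection{Examples}

\paragraph{Windows, groups and local groups.}
A semigroup is locally trivial if $e\gamma e=e$ for every idempotent $e$ and
every element $\gamma$. The class $\mathbf{LI}\vee\mathbf{Grp}$ consists of
the quotients of subsemigroups of products of a finite locally trivial
semigroup with a finite group. In such a product, $efe=e$ for all idempotents
$e,f$. Idempotents lift along surjective morphisms of finite semigroups, so
this law holds throughout $\mathbf{LI}\vee\mathbf{Grp}$. It excludes $f<e$.
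Hence every typing covered by \cite[Theorem~3.4(iv)]{kuriyama} maps onto a
local group and is sparse.

The law also makes $ef$ idempotent. Now type a word over $\{a,b\}$ by its
first letter, its last letter, and the parity of the number of occurrences
of $bb$. There is only one idempotent with given first and last letters, so
$f<e$ never holds and the semigroup is a local group. It is not in
$\mathbf{LI}\vee\mathbf{Grp}$, since $s(ab)$ and $s(ba)$ are idempotent
while $s(abba)$ is not.

\paragraph{The two-element semilattice.}
Let $U_1=\{1,\zeta\}$, with identity $1$ and zero $\zeta$. For a typing onto
$U_1$, the transient words are those whose letters all have type $1$. The
typing is sparse iff exactly one letter has type $1$.

\paragraph{Subsequences.}
Fix $k\ge1$ and type a word by its set of scattered subwords of length at
most $k$, as in Simon's congruence~\cite{simon1975}. The minimal ideal
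consists of the type of the words containing all such subwords. Over two
letters, a transient word has fewer than $2k$ maximal runs of equal letters,
so the typing is sparse for every $k$. Over three or more letters it is not
sparse, because every nonempty word that omits a letter is transient.

\subsection{Main theorem}

\begin{theorem}[dichotomy for characteristic data]\label{thm:main}
Let $s:\Sigma^+\to\mathsf S$ be a typing. Some set-driven operator has
polynomial thick data on $\Ccf{s}$ if and only if $s$ is sparse. More
precisely:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $s$ is sparse and $G_*$ is a reduced CFG with $L(G_*)\in\Ccf{s}$,
then $L(G_*)$ has a characteristic sample $\mathcal F$ for $\Rec$ with
\[
 \|\mathcal F\|\le C\,|\mathsf S|^{38}\,|G_*|^{15}\,(\tau_{G_*}+1)^4,
\]
where $C$ is an absolute constant.
\item If $s$ is not sparse, then for each $n\ge1$ there are finite languages
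$L_n^-\subsetneq L_n$ in $\Ccf{s}$, both with reduced grammars of size and
thickness $O(n)$, that differ in a single word of length at least $2^n$. If
a set-driven operator has a characteristic sample for $L_n^-$, then each of
its characteristic samples for $L_n$ contains that word.
\item Sparseness is decidable in polynomial time from the multiplication
table of $\mathsf S$ and the types of the letters.
\end{enumerate}
\end{theorem}

The constants implicit in (ii) depend on $s$. We have not tried to optimize
the exponents in (i). Item (iii) follows from
Proposition~\ref{prop:sparse}(iii), since
$\mathsf I=\bigcap_{\mu\in\mathsf S}\mathsf S^\sharp\mu\mathsf S^\sharp$ is
computable in polynomial time. Item (i) is proved in
Sections~\ref{sec:witnesses}--\ref{sec:upper}, and item (ii) in
Section~\ref{sec:lower}.

\section{Witnesses from Short Congruent Words}\label{sec:witnesses}

In Sections~\ref{sec:witnesses}--\ref{sec:upper}, $G=(V,\Sigma,P,S_0)$ is a
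reduced BUNF grammar for a language $L\in\Ccf{s}$, and
\[
 N:=|V|,\qquad \tau:=\tau_G+1,\qquad h:=N\sigma .
\]
For each $A\in V$ fix terminal words $u_A,v_A$ with
$S_0\Rightarrow^*u_AAv_A$ and $|u_Av_A|\le N\tau$, taking
$u_{S_0}=v_{S_0}=\lambda$. To obtain them, follow a shortest chain of rules
from $S_0$ to $A$ and give each sibling a shortest yield.

A \emph{typed symbol} is a pair $X=(A,\mu)\in V\times\mathsf S^\sharp$ such
that $L_G(A)$ contains a word of type $\mu$. There are at most $h$ typed
symbols. The \emph{canonical yield} $\omega(X)$ is the shortlex-least such
word. Let $\bar\omega(X)$ be a shortest word with
$\bar\omega(X)\simeq\omega(X)$, and put
\[
 \ttyp(G):=\max_X|\omega(X)|,\qquad \tcon(G):=\max_X|\bar\omega(X)|.
\]
The first quantity is the \emph{typed thickness} of~\cite{kuriyama}, except
that it is there taken to be at least $1$. We call the second the
\emph{congruence thickness}. Clearly $\tcon(G)\le\ttyp(G)$. The word
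$\bar\omega(A,\mu)$ need not be derivable from $A$, but reconstruction does
not require this.

\begin{proposition}[witness bound]\label{prop:witness}
For every typing $s$, the language $L$ has a characteristic sample
$\mathcal F$ for $\Rec$ with
\[
 \|\mathcal F\|\le 2\sigma^2|G|\,\bigl(N\tau+2\tcon(G)+2\bigr).
\]
\end{proposition}
\begin{proof}
Let $\mathcal F$ consist of the following words:
\begin{itemize}[nosep]
\item $u_A\bar\omega(A,\mu)v_A$, for each typed symbol $(A,\mu)$;
\item $u_Aav_A$, for each rule $A\to a$;
\item $u_A\bar\omega(B_1,\mu_1)\cdots\bar\omega(B_r,\mu_r)v_A$, for each rule
$A\to B_1\cdots B_r$ with $r\in\{1,2\}$ and all typed symbols $(B_i,\mu_i)$.
\end{itemize}
Writing $\omega$ for $\bar\omega$ turns each of them into a congruent word
generated by $G$, so $\mathcal F\subseteq L$. There are at most
$N\sigma+|P|\sigma^2\le2\sigma^2|G|$ words, which gives the size bound.

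Let $\mathcal F\subseteq K\subseteq L$. We show by induction on derivation
trees that every nonempty $w\in L_G(A)$ is derived from
$\NT{\bar\omega(A,s(w))}$ in $\Rec(K)$. If the first rule is $A\to a$, put
$t:=a$. If it is $A\to B_1\cdots B_r$ and the children yield
$w_1,\ldots,w_r$, put $t_i:=\bar\omega(B_i,\widehat s(w_i))$ and
$t:=t_1\cdots t_r$. The words $\bar\omega(A,s(w))$ and $t$ both have type
$s(w)$, so they are nonempty, and both occur in $K$ in the context
$(u_A,v_A)$. Rule (U) therefore leads to $\NT{t}$.

In the first case we finish with (L). In the second, $t_i$ is empty iff $w_i$
is. If only one $w_i$ is nonempty, then $t=t_i$ and the induction hypothesis
applies. Otherwise we apply (B) and then the induction hypothesis twice.

Every $w\in L$ has $\bar\omega(S_0,\widehat s(w))\in K$, and this word is
$\lambda$ when $w=\lambda$. The start rules now give
$L\subseteq L(\Rec(K))$, and Lemma~\ref{lem:sound} gives equality.
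\end{proof}

\section{Canonical Derivation Trees}\label{sec:trees}

By a \emph{node} of a derivation tree we mean a nonterminal node. Its
\emph{length} is the length of its yield, and its typed symbol consists of
its label and the type of its yield. Two nodes are \emph{disjoint} if
neither lies in the subtree of the other. To \emph{shorten} a node is to
replace its subtree by a derivation of a shortest word from the same label.
The new yield has length less than $\tau$, but may have a different type.

A \emph{canonical tree} for $X=(A,\mu)$ is a derivation tree of $\omega(X)$
from $A$ with the fewest nodes. Shortlex order is compatible with
concatenation. Hence a node with typed symbol $Y$ in a canonical tree yields
$\omega(Y)$, and its subtree is canonical for $Y$. It follows that no typed
symbol repeats along a branch, so branches have at most $h$ nodes.

\begin{lemma}[cutting a canonical tree]\label{lem:cut}
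Consider a canonical tree with yield $w$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Let $\mathcal U$ be a nonempty set of nodes of length at least $2$,
closed under ancestors and having $k$ lowest members. Then $w$ is the
concatenation of the yields of at most $2kh$ nodes outside $\mathcal U$.
\item If $1\le r<|w|$, there are at least $|w|/(2hr)$ pairwise disjoint nodes
with lengths in $(r,2r]$. In particular, there is at least one.
\item Every occurrence of a factor in $w$ is the concatenation of the yields
of at most $2h$ pairwise disjoint nodes of positive length.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $|\mathcal U|\le kh$, and no member of $\mathcal U$ uses a rule
$A\to a$. Take the children of members of $\mathcal U$ that lie outside
$\mathcal U$.

(ii) Apply (i) to the nodes of length greater than $r$. This gives
$|w|\le2khr$. The $k$ lowest such nodes are disjoint and have length at most
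$2r$.

(iii) Take the highest nodes of positive length whose yields lie inside the
occurrence. Unless the root is taken, the parent of each such node covers
positions both inside and outside the occurrence. It therefore lies on the
branch to the first or to the last position of the occurrence, and only one
of its children is taken.
\end{proof}

Shortening the nodes in (iii) replaces the factor by a word of length at most
$2h\tau$, which we call its \emph{abridgment}. Nonoverlapping factors involve
disjoint nodes, so they can be abridged independently.

\begin{lemma}[separated long nodes]\label{lem:separated}
Let $w=c_0a_1c_1\cdots a_kc_k$ be the yield of a canonical tree. Suppose each
displayed $a_i$ is the yield of a node of length greater than $\tau$, and
each $c_i$ has its type in $\mathsf I$. Then $k<\sigma^2$.
\end{lemma}
\begin{proof}
Let $b_i$ be the yield obtained by shortening the node of $a_i$. For
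$0\le j\le k$ put
\[
 \mu_j:=s(c_0a_1c_1\cdots a_jc_j),\qquad
 \nu_j:=s(c_0b_1c_1\cdots b_jc_j).
\]
If $k\ge\sigma^2$, then $(\mu_i,\nu_i)=(\mu_j,\nu_j)$ for some $i<j$. With
$\gamma:=s(b_{i+1}c_{i+1}\cdots b_jc_j)$ we have $\nu_i\gamma=\nu_i$. Since
$\nu_i\in\mathsf S^\sharp s(c_i)$, Lemma~\ref{lem:ideal}(i) gives
$s(c_i)\gamma=s(c_i)$, and hence $\mu_i\gamma=\mu_i=\mu_j$. Shortening the
nodes of $a_{i+1},\ldots,a_j$ thus produces a shorter yield of the same type
as $w$, a contradiction.
\end{proof}

Fix the two thresholds
\[
 \theta:=\tau+2\sigma^2,\qquad T:=6\sigma^2h\theta .
\]
Since $T/(2h\theta)=3\sigma^2$, Lemma~\ref{lem:cut}(ii) gives the following.
\begin{itemize}[leftmargin=2.4em]
\item[$(\ast)$] A canonical tree whose yield is longer than $T$ has
$2\sigma^2+1$ pairwise disjoint nodes of length greater than $\theta$.
\end{itemize}

\begin{proposition}[the range of typed thickness]\label{prop:typed}
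If $\mathsf S$ is a local group, then $\ttyp(G)\le T=O(\sigma^5N\tau)$.
Otherwise, for every $n\ge1$, the language $\Sigma^+\in\Ccf{s}$ has a reduced
BUNF grammar of size and thickness $O(n)$ whose typed thickness is at least
$2^n$.
\end{proposition}
\begin{proof}
Let $\mathsf S$ be a local group and suppose $|\omega(X)|>T$. Number the
nodes given by $(\ast)$ from left to right. By Lemma~\ref{lem:enter}(iii),
the odd-numbered nodes have yields with types in $\mathsf I$. The $\sigma^2$
even-numbered nodes then contradict Lemma~\ref{lem:separated}.

Otherwise take idempotents $f<e$ and words $x,t$ of types $e,f$. Normalize
the grammar
\[
 S_0\to E_n\mid aS_0\mid a\quad(a\in\Sigma),\qquad E_0\to x,\qquad
 E_i\to E_{i-1}E_{i-1}\mid t\quad(1\le i\le n).
\]
Any derivation from $E_n$ that uses a rule $E_i\to t$ yields a word of type
$f$. Hence $\omega(E_n,e)=x^{2^n}$.
\end{proof}

For local groups, Propositions~\ref{prop:witness} and~\ref{prop:typed} and
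\eqref{eq:normal} already give samples of size
$O(|\mathsf S|^7|G_*|^3(\tau_{G_*}+1))$. For the other sparse typings we
must bound congruence thickness directly. The lemmas of this section did not
use substitutability of $L$; it will now be essential.

\section{Polynomial Thick Data for Sparse Typings}\label{sec:upper}

Throughout this section $s$ is sparse. We first reduce the problem to
periodic canonical yields. Inside a very long periodic yield we then find
many powers $z^q$ that, after a fixed marker word, can be rewritten as short
words. Combining these gives many short words of $L$. A small grammar cannot
keep their derivations apart, and this forces two powers of $z$ to be
congruent.

\subsection{Reduction to periodic yields}

\begin{lemma}[periodic decomposition]\label{lem:decompose}
Every canonical yield is a product of at most $4\sigma^3h$ canonical yields,
each of which is periodic or has length at most $\tau$.
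\end{lemma}
\begin{proof}
In a canonical tree, let $\mathcal U$ be the set of nodes whose yields are
nonperiodic and longer than $\tau$. It is closed under ancestors. If it is
empty, the yield itself is the required product. By Lemma~\ref{lem:cut}(i),
it otherwise suffices to show that $\mathcal U$ has fewer than $2\sigma^3$
lowest members.

Suppose it has at least $2\sigma^3\ge\sigma^2(\sigma+1)+\sigma$, and number
them from left to right. For $1\le i\le\sigma^2$, let $a_i$ be the yield of
node number $i(\sigma+1)$. Each factor before, between or after the $a_i$
contains $\sigma$ nonoverlapping nonperiodic factors. Its type is in
$\mathsf I$ by Lemma~\ref{lem:enter}(ii). This contradicts
Lemma~\ref{lem:separated}.
\end{proof}

\begin{lemma}[markers]\label{lem:marker}
Let $\beta=\omega(B,\nu)$ have period $p\le\sigma$ and length greater than
$T$. There are a nonempty suffix $z$ of $\beta$ and a word $m\in L_G(B)$
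such that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $p$ divides $|z|$, $|z|\le\sigma^2$, and $s(z)$ is idempotent;
\item $0<|m|<|\beta|$, $s(m)\in\mathsf I$, and $s(mz)=s(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be a power, with exponent at most $|\mathsf S|$, of the suffix of
$\beta$ of length $p$, chosen so that $e:=s(z)$ is idempotent. Then (i)
holds and $\beta=\pi z^n$ with $|\pi|<|z|$. Call the displayed copies of $z$
\emph{blocks}.

Take a canonical tree for $(B,\nu)$ and number the nodes given by $(\ast)$
from left to right. As $\theta>2|z|$, each covers a whole block. Choosing one
block under each odd-numbered node gives
\[
 \beta=\pi z^{n_0}\,z\,\alpha_1\,z\,\alpha_2\,z\cdots
       \alpha_{\sigma^2}\,z\,z^{n_1},
\]
where $\alpha_i\in z^+$ contains the yield of node number $2i$. Shortening
that node changes $\alpha_i$ into a shorter word $\alpha_i'$.

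Among the $\sigma^2$ elements $e\,\widehat s(\alpha_i')\,e$, some value
$\gamma$ occurs at least $\sigma$ times. Choose $1\le k<\sigma$ such that
$f:=\gamma^k$ is idempotent, and shorten exactly $k$ nodes that give the
value $\gamma$. The resulting word $m\in L_G(B)$ is nonempty and shorter than
$\beta$, and
\[
 s(m)=\widehat s(\pi)f,\qquad s(\beta)=\widehat s(\pi)e .
\]
Since $\beta$ is a shortest yield of its type, $f\ne e$. As
$f\in e\mathsf Se$, we get $f<e$, so $f\in\mathsf I$ by
Lemma~\ref{lem:enter}(i). Finally $fe=f$ gives $s(mz)=s(m)$.
\end{proof}

\subsection{Long periodic yields collapse}

Put $D:=2^{14}N\sigma^8h^4T^4$.

\begin{lemma}[collapse]\label{lem:collapse}
Let $w=\omega(A,\mu)$ have period $p\le\sigma$ and length $W>D$. Then $w$
has a nonempty factor $z$, with $|z|\le\sigma^2$ and $p$ dividing $|z|$, such
that $z^q\simeq z^{q'}$ for some integers $1\le q<q'\le W/|z|$.
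\end{lemma}
\begin{proof}
\emph{Sites.}
Fix a canonical tree for $(A,\mu)$. By Lemma~\ref{lem:cut}(ii) it has at
least $W/(2hT)$ disjoint nodes with lengths in $(T,2T]$. At least
$W/(2h^2T)$ of them have the same typed symbol $(B,\nu)$, and hence the same
yield $\beta$. Take $z$ and $m$ for $\beta$ from Lemma~\ref{lem:marker}, so
that $|m|<2T$. Among these nodes, at least
\[
 M:=\frac{W}{2\sigma^2h^2T}
\]
have right ends at positions congruent modulo $|z|$. Call them \emph{sites}.
The yield $\beta$ of any site may be replaced by $m$.

The factor of $w$ that starts just after one site and ends with a later site
has period $p$, ends with $z$, and has length divisible by $|z|$. It
therefore equals $z^q$ for some $q\ge1$, which we call the \emph{distance}
between the two sites. Let $R\le W/|z|$ be the distance between the first
site and the last. Dividing this range into quarters gives a set
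$\mathcal P$ of at least $M/4$ sites with pairwise distances at most $R/4$.

\medskip
\emph{Short forms for many powers.}
Put $\ell:=3\sigma T$. Let $\mathcal Q$ be the set of integers $q$ with
$1\le q\le R/4$ for which there is a word $x_q$ satisfying
\begin{equation}\label{eq:short}
 x_q\in\Sigma^*m,\qquad |x_q|\le\ell,\qquad mx_q\simeq mz^q .
\end{equation}
Fix one such $x_q$ for each $q\in\mathcal Q$. We claim that among any
$\sigma$ sites of $\mathcal P$, two have their distance in $\mathcal Q$.

Display the given sites as $w=g_0\beta g_1\beta\cdots g_{\sigma-1}\beta
g_\sigma$, and let $g_i'$ be the abridgment of $g_i$. Two of the $\sigma$
elements
\[
 \gamma_j:=s(mg_1'm\cdots g_{j-1}'m)\in\mathsf S\qquad(1\le j\le\sigma)
\]
coincide, say $\gamma_i=\gamma_j$ with $i<j$. Let $q$ be the distance between
the $i$th and $j$th sites, and put $x:=g_i'm\cdots g_{j-1}'m$. Then
$|x|\le\sigma(2h\tau+2T)\le\ell$. We have $\gamma_is(x)=\gamma_i$,
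$\gamma_i\in\mathsf S^\sharp s(m)$ and $s(m)\in\mathsf I$. Hence
Lemmas~\ref{lem:ideal}(i) and~\ref{lem:marker}(ii) give
\[
 s(mx)=s(m)=s(mz^q).
\]
Write $w=w_1\beta z^qw_2$, where $\beta$ is the $i$th site. Replacing that
site by $m$ shows that $w_1mz^qw_2\in L_G(A)$. Also replacing the sites
$i+1,\ldots,j$ by $m$ and abridging $g_i,\ldots,g_{j-1}$ shows that
$w_1mxw_2\in L_G(A)$. Thus $mx$ and $mz^q$ share the context
$(u_Aw_1,w_2v_A)$, and substitutability gives $mx\simeq mz^q$. This proves
the claim.

Now repeatedly select the leftmost remaining site of $\mathcal P$, and remove
it together with the at most $|\mathcal Q|$ later sites whose distance from
it lies in $\mathcal Q$. By the claim, fewer than $\sigma$ sites are selected
before $\mathcal P$ is exhausted. So $M/4\le\sigma(|\mathcal Q|+1)$. Since
$W>D$ implies $M\ge8\sigma$, we obtain
\begin{equation}\label{eq:many}
 |\mathcal Q|\ge\frac{M}{8\sigma}=\frac{W}{16\sigma^3h^2T}.
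\end{equation}

\medskip
\emph{Many short words of $L$.}
Each $x_q$ ends with $m$, so \eqref{eq:short} can be applied repeatedly from
left to right. For all $q_1,\ldots,q_4\in\mathcal Q$ this gives
\begin{equation}\label{eq:add}
 mz^{q_1+q_2+q_3+q_4}\simeq mx_{q_1}x_{q_2}x_{q_3}x_{q_4}.
\end{equation}
The exponent on the left lies in $[1,R]$. Hence there is an integer
$n\le R$ that is the sum of at least $|\mathcal Q|^4/W$ quadruples in
$\mathcal Q^4$. Let $\mathcal Z$ be the set of these quadruples.

Write $w=w'\beta z^nw''$, where $\beta$ is the first site. Abridge $w'$ and
$w''$, replace that site by $m$, and add the context $(u_A,v_A)$. This gives
words $u,v$ with
\[
 umz^nv\in L,\qquad |u|,|v|\le2h\tau+N\tau\le T .
\]
In particular $|um|,|v|\le\ell$. By \eqref{eq:add}, the word
\[
 w_{\mathbf q}:=um\,x_{q_1}x_{q_2}x_{q_3}x_{q_4}\,v
\]
belongs to $L$ for every $\mathbf q=(q_1,\ldots,q_4)\in\mathcal Z$. Call the
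four displayed factors $x_{q_i}$ its \emph{segments}. They are nonempty.

\medskip
\emph{Interchange.}
For each $\mathbf q\in\mathcal Z$ choose a derivation tree of
$w_{\mathbf q}$ in $G$, and in it a lowest node that covers a whole segment.
This node covers exactly one whole segment. That is clear if it uses a rule
$A'\to a$. Otherwise it has two children, and every segment that it covers
must cross the boundary between them. If it covers the $j$th segment, its
yield is therefore
\[
 \alpha\,x_{q_j}\,\alpha',
\]
where $\alpha$ is a suffix of $x_{q_{j-1}}$ (of $um$ if $j=1$) and $\alpha'$
is a prefix of $x_{q_{j+1}}$ (of $v$ if $j=4$).

The \emph{signature} of $\mathbf q$ consists of the label of the chosen node,
the index $j$, the lengths $|\alpha|$ and $|\alpha'|$, and the two entries
$q_i$ with $i\not\equiv j\pmod 2$. It determines $\alpha$ and $\alpha'$. The
number of signatures is at most
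\[
 4N(\ell+1)^2|\mathcal Q|^2\le64N\sigma^2T^2|\mathcal Q|^2 .
\]
On the other hand, \eqref{eq:many} and $W>D$ give
\[
 |\mathcal Z|\ge\frac{|\mathcal Q|^4}{W}
 \ge\frac{W}{256\,\sigma^6h^4T^2}\,|\mathcal Q|^2
 >64N\sigma^2T^2|\mathcal Q|^2 .
\]
So two distinct quadruples $\mathbf q,\mathbf q'\in\mathcal Z$ have the same
signature. They have the same sum and agree in the two recorded entries.
They must then differ in both remaining entries, and in particular
$q_j\ne q_j'$.

Graft the chosen subtree of $w_{\mathbf q'}$ in place of the chosen subtree
of $w_{\mathbf q}$. The result derives the word obtained from
$w_{\mathbf q}$ by changing its $j$th segment to $x_{q_j'}$. By
\eqref{eq:add}, $umz^{n-q_j+q_j'}v\in L$. As also $umz^nv\in L$, the words
$z^{q_j}$ and $z^{q_j'}$ share the context $(umz^{n-q_j},v)$. Both have type
$s(z)$, so $z^{q_j}\simeq z^{q_j'}$. The two exponents are distinct and lie
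in $[1,R]$, as required.
\end{proof}

\subsection{The bound on congruence thickness}

\begin{theorem}[polynomial congruence thickness]\label{thm:con}
If $s$ is sparse and $G$ is a reduced BUNF grammar for a language in
$\Ccf{s}$, then
\[
 \tcon(G)\le12\sigma^3hD=O(\sigma^{36}N^{10}\tau^4),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:decompose}, it suffices to show that a canonical yield $w$
with period $p\le\sigma$ is $\simeq$-equivalent to a word of length at most
$3D$. We may assume $|w|>D$. By Lemma~\ref{lem:cut}(ii), a canonical tree for
$w$ has a node with length in $(D,2D]$. The yield of this node is canonical
and has period $p$. Applying Lemma~\ref{lem:collapse} to it gives $z$ and
$q<q'$ with $z^q\simeq z^{q'}$ and $|z^{q'}|\le2D$.

Since $z$ is a factor of $w$ and $p$ divides $|z|$, we can write
$w=\pi z^n\pi'$ with $|\pi|,|\pi'|<|z|\le\sigma^2$. Replace $z^{q'}$ by $z^q$
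until the exponent is less than $q'$. The resulting word is
$\simeq$-equivalent to $w$ and has length at most $2D+2\sigma^2\le3D$.

Finally, $h=N\sigma$ and $T=O(\sigma^5N\tau)$ give
$D=O(\sigma^{32}N^9\tau^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $G$ be the BUNF normalization of $G_*$. Proposition~\ref{prop:witness}
and Theorem~\ref{thm:con} give a characteristic sample of size
$O(\sigma^{38}|G|^{11}\tau^4)$. Substitute \eqref{eq:normal} and
$\sigma\le2|\mathsf S|$.
\end{proof}

\section{Exponential Data for All Other Typings}\label{sec:lower}

Suppose that $s$ is not sparse. By Proposition~\ref{prop:sparse}, some
idempotent $e\notin\mathsf I$ is the type of two distinct words $x,y$ of
equal length. By Lemma~\ref{lem:ideal}(ii) there is an idempotent $f<e$; let
$t$ be a word of type $f$. After passing to $x^{|t|}$, $y^{|t|}$ and
$t^{|x|}$, we may assume that $x,y,t$ have a common length $d$.

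\paragraph{The doubling languages.}
We start from the family of \cite[Section~6]{kuriyama}. Over
$\Gamma:=\{\mathtt a,\lfloor,\rfloor,\lceil,\rceil\}$, let $J_i$ be the
language derived from $E_i$ by the rules
\begin{equation}\label{eq:doubling}
 E_0\to\mathtt a,\qquad
 E_i\to\lfloor E_{i-1}E_{i-1}\rfloor\mid\lceil E_{i-1}\rceil\quad(i\ge1).
\end{equation}
Exactly one word $w_n^*\in J_n$ has no ceiling bracket, and it contains $2^n$
copies of $\mathtt a$. We must transfer $J_n$ to $\Sigma$ so that ceiling
brackets receive type $f$ and the other letters type $e$. The encoding has to
preserve substitutability, including for factors that begin or end inside
the image of a letter.

\paragraph{The encoding.}
Assign distinct words $\kappa(c,i)\in\{x,y\}^4$ to the fifteen pairs
$(c,i)\in\Gamma\times\{1,2,3\}$. Put $t_c:=t$ if $c$ is a ceiling bracket and
$t_c:=x$ otherwise. Define \emph{codewords} $\psi(c,i)$ and a morphism
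$\varphi:\Gamma^*\to\Sigma^*$ by
\[
 \psi(c,i):=x^8\,y\,\kappa(c,i)\,t_c,\qquad
 \varphi(c):=\psi(c,1)\,\psi(c,2)\,\psi(c,3).
\]
The codewords are distinct and all have length $14d$, so $\varphi$ is
injective. The type of $\varphi(c)$ is $f$ for ceiling brackets and $e$ for
the other letters. Put
\[
 L_n:=\varphi(J_n),\qquad L_n^-:=L_n\setminus\{\varphi(w_n^*)\}.
\]

\begin{lemma}[the encoded family is substitutable]\label{lem:encoded}
Any two words with a common context in $L_n$ are $\equiv_{L_n}$-equivalent.
\end{lemma}

The proof is given in Appendix~\ref{app:encoding}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The language $L_n$ is finite, and Lemma~\ref{lem:encoded} gives
$L_n\in\Ccf{s}$. The word $\varphi(w_n^*)$ has type $e$ and length at least
$2^n$, while every other word of $L_n$ has type $f$. Thus
$L_n^-=L_n\cap s^{-1}(f)$. If two nonempty words of equal type share a
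context in $L_n^-$, they are $\equiv_{L_n}$-equivalent. Exchanging them
inside a word also preserves its type, so they are
$\equiv_{L_n^-}$-equivalent. Hence $L_n^-\in\Ccf{s}$.

Applying $\varphi$ to the terminals of \eqref{eq:doubling}, for $i\le n$,
gives a reduced grammar for $L_n$. For $L_n^-$, keep the rules for
$E_0,\ldots,E_{n-1}$, add
\[
 E_1'\to\lceil E_0\rceil,\qquad
 E_i'\to\lceil E_{i-1}\rceil\mid\lfloor E_{i-1}'E_{i-1}\rfloor
        \mid\lfloor E_{i-1}E_{i-1}'\rfloor\quad(2\le i\le n),
\]
start from $E_n'$, and apply $\varphi$ again. Both $E_i$ and $E_i'$ derive
$\varphi(\lceil^i\mathtt a\rceil^i)$, so both grammars have size and
thickness $O(n)$.

We finish with the usual distinguishing argument, as in
\cite[Proposition~6.4]{kuriyama}. Let $\mathcal F$ and $\mathcal F^-$ be
characteristic samples of $L_n$ and $L_n^-$ for an operator $\mathsf{Op}$. If
$\varphi(w_n^*)\notin\mathcal F$, then $\mathcal F\cup\mathcal F^-$ is
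contained in both languages. The grammar
$\mathsf{Op}(\mathcal F\cup\mathcal F^-)$ would have to generate both, which
is impossible.
\end{proof}

\begin{remark}[negative examples do not help]
Suppose an operator receives words labeled as members or nonmembers of the
target, and must be correct on every correctly labeled finite extension of a
characteristic sample. If the samples for $L_n$ and $L_n^-$ both omitted
$\varphi(w_n^*)$, their union would be correctly labeled for both targets. So
one of them has size greater than $2^n$, although both targets have grammars
of size and thickness $O(n)$.
\end{remark}

Let $\mathrm{cd}_s(n)$ be the least number such that every language in
$\Ccf{s}$ with a reduced CFG of size and thickness at most $n$ has a
characteristic sample for $\Rec$ of at most that size.

\begin{corollary}[no intermediate growth]\label{cor:gap}
For a fixed typing $s$, we have $\mathrm{cd}_s(n)=O(n^{19})$ if $s$ is
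sparse, and $\mathrm{cd}_s(n)=2^{\Theta(n)}$ otherwise.
\end{corollary}
\begin{proof}
Only the exponential upper bound remains to be shown. Branches of canonical
trees have at most $h$ nodes, so $\tcon(G)\le\ttyp(G)\le2^h$. Apply
Proposition~\ref{prop:witness} and \eqref{eq:normal}.
\end{proof}

\begin{corollary}[the criterion for semigroups]\label{cor:semigroups}
A finite semigroup $\mathsf S$ is a local group if and only if, for every
typing $s$ onto $\mathsf S$ over every alphabet, some set-driven operator has
polynomial thick data on $\Ccf{s}$.
\end{corollary}
\begin{proof}
Typings onto local groups are sparse by Lemma~\ref{lem:enter}(iii). If
$\mathsf S$ is not a local group, it has an idempotent $e\notin\mathsf I$.
Take $\Sigma:=\mathsf S\times\{0,1\}$ and $s(\mu,i):=\mu$. Two letters have
type $e$, so $s$ is not sparse. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

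The data needed under a fixed typing is governed by the growth of one regular
language, the set of words typed outside the minimal ideal. Polynomial growth
gives polynomial thick data, and otherwise no set-driven operator avoids
exponential samples. Beyond local groups, the polynomial bound comes from
substitutability of the target, since shortest typed yields may be
exponentially long. Our bounds concern set-driven reconstruction; they do not
say when the hypothesis of a sequential learner stops changing. The optimal
exponents in Theorem~\ref{thm:main}(i) remain to be determined.

\appendix
\section{Substitutability of the encoded doubling family}\label{app:encoding}

We keep the notation of Section~\ref{sec:lower}. Substitutability of $J_n$
itself is \cite[Proposition~6.4(i)]{kuriyama}. The argument below treats
$\varphi(J_n)$ directly and does not rely on that result.

\begin{lemma}[the code is comma-free]\label{lem:commafree}
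In a product of codewords, every occurrence of a codeword coincides with one
of the factors of the product.
\end{lemma}
\begin{proof}
Call a position $i>d$ of a word a \emph{break} if the letters at positions
$i$ and $i-d$ differ. Every codeword begins with $x^8y$, so all codewords
have their first break at the same position $b$, where $8d<b\le9d$.

Suppose a codeword occupies positions $o+1,\ldots,o+14d$ of a product of two
codewords, with $0<o<14d$. In this product, $o+b$ is a break and the open
interval $(o+d,o+b)$ contains no break. The second factor of the product
shows that $(15d,14d+b)$ contains no break either. Since $o+b<14d+b$, it
follows that $o+b\le15d$, so $o<7d$. But then the break $b$ of the first
factor lies in $(o+d,o+b)$, a contradiction.
\end{proof}

\begin{lemma}[replacing a subtree]\label{lem:subtree}
If $i\ge1$, $w,w'\in J_i$ and $Z_1wZ_2\in J_n$, then $Z_1w'Z_2\in J_n$.
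\end{lemma}
\begin{proof}
In a derivation of $Z_1wZ_2$ by \eqref{eq:doubling}, the first letter of $w$
is the opening bracket of a node labeled $E_j$, for some $j\ge1$. The yield
of this node is the shortest nonempty factor starting there that has equally
many opening and closing brackets. The same description applies to $w$, so
the node yields $w$. A word of $J_j$ has exactly $j$ letters before its first
$\mathtt a$. Hence $j=i$, and the subtree can be replaced by a derivation of
$w'$.
\end{proof}

Call $w,w'\in J_i$ \emph{opposite} if $i\ge1$ and one is enclosed in floor
brackets and the other in ceiling brackets.

\begin{lemma}[opposite words]\label{lem:opposite}
If $w,w'$ are opposite, then $\varphi(w)=\pi\xi\rho$ and
$\varphi(w')=\pi\xi'\rho$ for words $\pi,\rho$ and nonempty words $\xi,\xi'$
that have different first letters, have different last letters, and satisfy
$\xi\equiv_{L_n}\xi'$.
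\end{lemma}
\begin{proof}
The words $\varphi(w)$ and $\varphi(w')$ have different first codewords and
different last codewords. Their longest common prefix $\pi$ and longest
common suffix $\rho$ are therefore shorter than a codeword. Removing $\pi$
and $\rho$ defines $\xi$ and $\xi'$, with different first letters and
different last letters.

The word $\xi$ contains all the codewords of $\varphi(w)$ other than the
first and the last. These inner codewords begin with $\psi(c,2)$ and end with
$\psi(c',2)$, where $c$ and $c'$ are the first and last letters of $w$.
Suppose $u\xi v=\varphi(Z)$ with $Z\in J_n$. By Lemma~\ref{lem:commafree},
the inner codewords are aligned with the codewords of $\varphi(Z)$. In
$\varphi(Z)$, the codeword $\psi(c,2)$ is always preceded by $\psi(c,1)$, and
$\psi(c',2)$ is always followed by $\psi(c',3)$. Hence $Z=Z_1wZ_2$ with
$u=\varphi(Z_1)\pi$ and $v=\rho\varphi(Z_2)$. Lemma~\ref{lem:subtree} gives
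$u\xi'v=\varphi(Z_1w'Z_2)\in L_n$. The reverse inclusion of contexts follows
by symmetry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encoded}]
Let $u\eta v=\varphi(Z)$ and $u\eta'v=\varphi(Z')$ with $Z,Z'\in J_n$. We may
assume $\eta\ne\eta'$, so that $Z\ne Z'$. There are factorizations
\[
 Z=c_0w_1c_1\cdots w_kc_k,\qquad Z'=c_0w_1'c_1\cdots w_k'c_k\qquad(k\ge1)
\]
in which each pair $w_j,w_j'$ is opposite. This follows by induction on $n$:
either $Z,Z'$ are themselves opposite, or their derivations begin with the
same rule and we pass to the corresponding children that differ.

Apply $\varphi$ and Lemma~\ref{lem:opposite}, absorbing the common prefixes
and suffixes into the shared factors. We obtain
\[
 u\eta v=g_0\xi_1g_1\cdots\xi_kg_k,\qquad
 u\eta'v=g_0\xi_1'g_1\cdots\xi_k'g_k,
\]
where $\xi_j\equiv_{L_n}\xi_j'$ for all $j$. Since $\xi_1$ and $\xi_1'$ have
different first letters, the common prefix $u$ is a prefix of $g_0$. Likewise
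$v$ is a suffix of $g_k$. Thus $\eta'$ arises from $\eta$ by replacing each
$\xi_j$ by $\xi_j'$, and $\eta\equiv_{L_n}\eta'$.
\end{proof}

\end{document}
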